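# Optimal Regret Exponents for Low-Rank Drift without a Variation Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic MDPs with bandit feedback in which the rewards change arbitrarily and the transition kernel drifts inside an unknown affine space of dimension $K\ge1$. The total variation of the kernels may be linear in the number of episodes $T$. We give an algorithm, **ACE** (AutoCovariance-tested Exponential weights), whose regret against the best history-dependent policy is

$$\operatorname{poly}(S,A,H^K,\Theta)\cdot\widetilde{\mathcal O}\big(T^{3/4}+\varepsilon T\big).$$

Here $S$, $A$ and $H$ count states, actions and steps per episode. The parameter $\varepsilon$ is the *white-noise level* of the drift, measured by lag filters of size $\Theta$. It is zero for arbitrary band-limited factors of bandwidth $O(1/H)$, for autoregressive factors with any invertible coefficient matrix, and for arbitrary jumps at unknown, non-consecutive times.

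Both terms are unavoidable for any guarantee polynomial in $S$ and $A$. The term $\varepsilon T$ is needed at rank one, and the exponent $3/4$ is needed at rank two. Exponential dependence on $K$ is also necessary. The upper bound extends to structural shocks and to approximate low rank.

## 1 Introduction

Guarantees for non-stationary reinforcement learning charge for how much the environment moves. They become trivial when the transitions move at a constant rate. Yet a system driven by weather or demand may move forever while having only a few degrees of freedom.

Dam [8] proposed modelling such systems by a few hidden drift factors plus sparse shocks, and forecasting the factors. The motivating thesis is that the structure of the change should determine the difficulty of learning. The bound stated there still contains a term linear in the transition budget $B_p$. We ask whether structure can replace the budget altogether.

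Without a budget, no learner can follow the optimal policy of each individual episode. A two-armed bandit whose best arm is redrawn every two rounds shows this. The natural goal is to match the best policy between structural shocks. For unrestricted transitions, even this takes exponentially many episodes in $H$ [17, 19].

We show that low rank alone does not make the goal attainable with polynomially many episodes. Low rank together with temporal correlation does, and we determine the best possible rate.

**Our contributions:**

1. **A replacement for the variation budget.** We define the white-noise level of the drift (Assumption 2). It vanishes for several classes of sequences with linear variation (Proposition 1).
2. **A certificate for a guessed family.** For any guess of the low-rank family, one trajectory gives an unbiased estimate of a residual that controls the evaluation bias of every policy (Lemma 2).
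3. **Main regret bound.** Testing this residual through its autocovariances gives regret of order $L^{1/4}T^{3/4}+\varepsilon T$ over $L$ unknown segments (Theorem 1).
4. **Matching lower bounds.** Neither term can be improved polynomially in $T$ while the dependence on $S$ and $A$ stays polynomial (Theorem 2). In particular, $\sqrt T$ regret is impossible in this class.

**Notation.** We write $X=HSA$ and $\iota=\log(2XT\Theta)$, and assume $T\ge3$. The symbol $\lesssim$ hides absolute constants, and $\widetilde{\mathcal O}$ also hides $\iota$.

**Related Work.** Budget-based methods bound dynamic regret by $B^{1/4}T^{3/4}$ [7] or $B^{1/3}T^{2/3}$ [21], where $B$ is the total variation. Against a fixed policy, Jin et al. [10] obtain $\sqrt T+C^P$, where $C^P$ is the total distance of the kernels from a single kernel. All three bounds can be linear on the sequences studied here. Khosravi and Huo [12] treat low-rank non-stationary bandits.

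Adversarial transitions are computationally hard [1] and statistically hard [19]. They remain hard when only $H$ unknown kernels occur [17]. Existing positive results reveal the opponent's policy after each episode [17], restrict the adversary to some steps of the episode [18], or allow arbitrary transitions at a cost exponential in $H$ [20].

Kernels drawn independently from $M$ possibilities form a latent MDP, whose sample complexity is exponential in $M$ [13, 15]. To our knowledge, no earlier work gives a polynomial no-regret guarantee under bandit feedback for unknown low-rank drift of linear variation that may affect every step.

Several of our ingredients are classical.

- Lagged covariances remove white noise in source separation and factor models [5, 16]. Products of independent estimates have been used for mixtures of MDPs [11].
- We use barycentric spanners [3], optimistic bonuses [2], fixed share [9] and second-order exponential weights [6].
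- Covering general policies by best responses to mixtures follows [17].
- Our lower bounds build on moment-matching locks [13, 22] and parity constructions [1, 19]. Kwon et al. [14] found, in another model, that requiring polynomial coefficients can raise the exponent of $T$.

## 2 Problem set-up

**MDP sequence.** Let $x=(h,s,a)$ range over the $X$ step–state–action triples. Episode $t$ has a kernel $P_t(\cdot\mid x)$ and mean rewards $r_t(x)\in[0,1]$. The sequence may be deterministic or random, but it does not react to the learner. If it is random, $\mathcal G_t$ denotes the environment's history through episode $t$.

**Learning protocol.** A policy maps the states and actions seen so far in an episode to an action. In episode $t$ the learner draws a policy $\pi_t$ and runs it for $H$ steps from a fixed state $s_1$. It sees the trajectory and rewards $y_h\in[0,1]$. Given the policy and the trajectory through step $h$, the mean of $y_h$ is $r_t(h,s_h,a_h)$.

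**Likelihoods.** A history $\tau=(s_1,a_1,\dots,s_h,a_h)$ has length $|\tau|=h\le H$ and endpoint $x(\tau)=(h,s_h,a_h)$. Let $\pi(\tau)\in\{0,1\}$ indicate that its actions agree with $\pi$. Define

$$\ell_P(\tau)=\prod_{i<|\tau|}P(s_{i+1}\mid i,s_i,a_i),\qquad V(\pi;P,r)=\frac1H\sum_\tau\pi(\tau)\,\ell_P(\tau)\,r(x(\tau)).$$

We abbreviate $\ell_t=\ell_{P_t}$ and $V_t(\pi)=V(\pi;P_t,r_t)\in[0,1]$. For a function $f$ on histories, put

$$\|f\|_*=\max_{\pi,h}\sum_{|\tau|=h}\pi(\tau)|f(\tau)|.$$

Then $\|\ell_P\|_*=1$. Replacing one step at a time gives

$$\|\ell_P-\ell_{P'}\|_*\le H\max_x\|P(\cdot\mid x)-P'(\cdot\mid x)\|_1. \tag{1}$$

**Regret.** Fix a partition of $[T]$ into $L$ intervals, called *segments*, which the learner does not know. We measure

$$\mathrm{Reg}_T=\mathbb E\sum_{\text{segments }\sigma}\ \max_\pi\sum_{t\in\sigma}\big(V_t(\pi)-V_t(\pi_t)\big).$$

The maximum is over all history-dependent policies. This equals the dynamic regret whenever each segment has a policy that is optimal throughout it.

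## 3 Structured variation model

The first assumption says where the kernels lie. The *likelihood rank* of a compact family $\mathcal F$ of kernels is $\dim\operatorname{span}\{\ell_P:P\in\mathcal F\}$.

**Assumption 1 (Low rank between shocks).** Each segment has a non-random family $\mathcal F$ of likelihood rank at most $N$ such that $\min_{P\in\mathcal F}\|\ell_t-\ell_P\|_*\le\xi$ throughout the segment.

**Lemma 1 (Factor models).**

(a) The kernels in an affine space of dimension $K$ have likelihood rank at most $\binom{H-1+K}{K}\le H^K$.

(b) Suppose a deterministic sequence satisfies $P_{t+1}-P_t=\sum_{k\le K}u_k(t)Q_k+\epsilon_t$ for fixed arrays $Q_k$, with $\sum_t\max_x\|\epsilon_t(x,\cdot)\|_1\le B_\epsilon$. Then, for every $\zeta>0$, Assumption 1 holds with $N\le H^K$, $L\le1+B_\epsilon/\zeta$ and $\xi=6HS\zeta$.

Part (b) contains the episodic form of the model in [8], where $Q_k=v_kw_k^\top$ and $B_\epsilon=\delta_BB_p$.

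The second assumption says how the kernels move. A *contraction* is a linear map $\Psi$ from functions on histories to a Euclidean space with $\|\Psi f\|\le\|f\|_*$. For an interval $I$, define the energy and the lag-$i$ autocovariance

$$M_I(\Psi)=\sum_{t\in I}\|\Psi\ell_t\|^2,\qquad C_{I,i}(\Psi)=\sum_{t:\ t,\,t+i\in I}\langle\Psi\ell_t,\Psi\ell_{t+i}\rangle .$$

**Assumption 2 (White-noise level $\varepsilon$).** Let $\Theta\ge1$ be an integer. Each segment has a non-random filter $c\in\mathbb R^\Theta$ with $\|c\|_1\le\Theta$ such that, for every interval $I$ in the segment and every contraction $\Psi$,

$$\mathbb E\Big[M_I(\Psi)-\sum_{i=1}^\Theta c_i\,C_{I,i}(\Psi)\ \Big|\ \mathcal G_{\min I-1}\Big]\le\Theta+\varepsilon^2|I| .$$

**What the parameter measures.** The quantity $\varepsilon^2$ bounds the energy per episode that the autocovariances do not account for. Every sequence satisfies the assumption with $\varepsilon=1$. Fluctuations that are independent across episodes leave no trace at positive lags, so they must be charged to $\varepsilon$. Large correlated fluctuations need not be.

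**Proposition 1 (Drift without a white component).** Assumption 2 holds in the following cases.

(a) *Separated jumps.* Let $\Delta_t=\|\ell_{t+1}-\ell_t\|_*$. If $\Delta_{t-1}\Delta_t\le\varepsilon^2$ for all $t$, it holds with $\Theta=4$. In particular, $\varepsilon=0$ if the kernel never changes twice in a row.

(b) *Band-limited factors.* Let $(P_t)_{t\in\mathbb Z}$ be kernels whose entries have the form $\int e^{\mathrm i\theta t}\,d\nu(\theta)$, for finite complex measures $\nu$ on $[-\omega_0/H,\omega_0/H]$. It holds with $\varepsilon=0$. Here $\omega_0>0$ and $\Theta$ are absolute constants.

(c) *Autoregressive factors.* Let $P_t$ be a fixed affine function of $u_t\in\mathbb R^K$, where $u_{t+1}=\Gamma u_t+\zeta_{t+1}$. Assume the innovations are bounded and identically distributed, with $\zeta_{t+1}$ independent of $\mathcal G_t$. If all eigenvalues of $\Gamma$ have modulus at least $\varrho\in(0,1]$, it holds with $\varepsilon=0$ and $\Theta$ depending only on $K,H,\varrho$.

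In all three cases the variation can be linear in $T$. In (b) and (c), no kernel need ever occur twice. The products in (a) are the terms of the bipower variation [4].

## 4 Value estimation under a candidate family

A *candidate* of size $n$ is a tuple $\phi=(P^1,\dots,P^n)$ of kernels. It represents the guess that $\ell_t$ lies in the span of the $\ell_{P^i}$. A correct guess turns the problem into a linear bandit. A wrong guess can bias the values of exponentially many policies. The next lemma controls all these biases by one vector.

Let $\Pi$ be a finite set of policies containing all fixed action sequences, and put $\Lambda_n=36S^2X^4n^4$.

**Lemma 2 (Residual certificate).** Fix a candidate $\phi$ of size $n$ and a distribution $\rho$ of full support on $\Pi$. There are a contraction $\Psi$, a width $\kappa:\Pi\to[1,\infty)$, and statistics $\widehat R$ and $\widehat V(\pi)$ of a single episode with the following properties. If the episode is played with a policy drawn from $\rho$, in **any** MDP $(P,r)$, then:

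1. $\mathbb E\widehat R=\Psi\ell_P$ and $\mathbb E\|\widehat R\|^2\le1$. Also $\Psi\ell_{P^i}=0$ for all $i$.
2. For every $\pi\in\Pi$,
$$\big|\mathbb E\widehat V(\pi)-V(\pi;P,r)\big|\le\sqrt{\kappa(\pi)}\,\|\Psi\ell_P\|,\qquad \mathbb E\widehat V(\pi)^2\le\kappa(\pi).$$
3. $\sum_\pi\rho(\pi)\kappa(\pi)\le\Lambda_n$.

The proof projects the observed history onto the candidate's span. The residual records how far that projection is from satisfying the forward equation of the true MDP.

## 5 Testing candidates by autocovariance

The mean residual can change sign from episode to episode, so averaging does not expose a wrong candidate. Squaring adds an unknown sampling variance. Products across different episodes avoid both problems.

Suppose the policies in a window $I$ of at most $W$ episodes are drawn independently from $\rho$. Define

$$\widehat C_{I,i}=\sum_{t:\ t,\,t+i\in I}\langle\widehat R_t,\widehat R_{t+i}\rangle .$$

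**Lemma 3 (Estimator accuracy).** Conditionally on the MDP sequence,

$$\mathbb E\widehat C_{I,i}=C_{I,i}(\Psi),\qquad |C_{I,i}(\Psi)|\le M_I(\Psi)\le W,\qquad \mathbb E\widehat C_{I,i}^2\le W\big(3+M_I(\Psi)\big).$$

A correct candidate has zero autocovariance at every lag. By Assumption 2, a candidate with large residual energy has a large autocovariance at some lag. The learner need not know which one.

## 6 The ACE algorithm

### 6.1 Algorithm components

ACE takes a window length $W\in[T]$ and the integer $\Theta$. It maintains three distributions.

**Candidates.** The set $\Phi$ consists of all candidates whose size $n$ satisfies $\Lambda_n\le W$ and whose kernels have entries in $(HST^2)^{-1}\mathbb Z$. We write $\Lambda(\phi)=\Lambda_n$. The prior $q_1$ draws the size uniformly and then the tuple uniformly. If $\Phi$ is empty, ACE plays arbitrarily.

**Policies.** For $\phi\in\Phi$ and $\theta\in([-1,1]\cap T^{-2}\mathbb Z)^{n\times X}$, let $\pi_{\phi,\theta}$ maximize $\sum_iV(\pi;P^i,\theta_i)$. The set $\Pi$ consists of these policies and the fixed action sequences. With probability $1/2$, the prior $\rho_1$ draws a uniform action sequence. Otherwise it draws $\phi\sim q_1$ and a uniform $\theta$.

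**Filters.** The prior $\nu_1$ is uniform on the $2\Theta$ vectors $\pm\Theta e_i\in\mathbb R^\Theta$.

Each distribution is updated from a gain vector $z_b$ at a rate $\eta$ by

$$\tilde p\propto p_b\exp\big(\eta z_b-\tfrac12\eta^2z_b^2\big),\qquad p_{b+1}=(1-1/T)\,\tilde p+p_1/T. \tag{2}$$

### 6.2 Window-based policy computation

**Algorithm 1 (ACE).** Set $\beta=W^{-1/2}$, $\eta=\beta/(4W)$ and $\gamma=1/(16\Theta^2W)$. Split $[T]$ into windows $I_1,I_2,\dots$ of length $W$, the last possibly shorter. In window $b$:

1. In each episode, draw a policy independently from $\rho_b$ and play it.
2. For every $\phi\in\Phi$, apply Lemma 2 to $(\rho_b,\phi)$. Compute the vector $\widehat C_b(\phi)=(\widehat C_{I_b,i})_{i\le\Theta}$ and the optimistic returns
$$g_b^\phi(\pi)=\begin{cases}\sum_{t\in I_b}\widehat V_t(\pi)+|I_b|\,\beta\kappa(\pi)&\text{if }\beta\kappa(\pi)\le1,\\ |I_b|&\text{otherwise.}\end{cases}$$
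3. Update $\rho_b$ at rate $\eta$ with gains $\sum_\phi q_b(\phi)g_b^\phi(\pi)$.
4. Let $c_b$ be the mean of $\nu_b$. Update $q_b$ at rate $\gamma$ with gains $-\langle c_b,\widehat C_b(\phi)\rangle-\Lambda(\phi)$.
5. Let $\overline C_b=\sum_\phi q_b(\phi)\widehat C_b(\phi)$. Update $\nu_b$ at rate $\gamma$, giving each vector $c$ the gain $\langle c,\overline C_b\rangle$.

The algorithm is not told the rank, the factors, the filter or any change time.

## 7 Regret analysis

Let $\mathbb E_b$ denote expectation given the whole MDP sequence and the observations before window $b$. Write $M_b(\phi)=M_{I_b}(\Psi)$ for the contraction attached to $(\rho_b,\phi)$.

**Lemma 4 (Per-window estimates).** For every $\phi$ and $\pi$, the quantity $g=g_b^\phi(\pi)$ satisfies

$$\mathbb E_b\big[g-\tfrac\eta2g^2\big]\ge\sum_{t\in I_b}V_t(\pi)-\frac{M_b(\phi)}{2\beta}-\beta W,$$

$$\mathbb E_b\big[g+\tfrac\eta2g^2\big]\le\sum_{t\in I_b}V_t(\pi)+\frac{M_b(\phi)}{2\beta}+2\beta W\kappa(\pi).$$

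**Theorem 1 (Main regret bound).** Under Assumptions 1 and 2, ACE satisfies

$$\mathrm{Reg}_T\lesssim\frac{\Theta S^2X^4N^4\,T}{\sqrt W}+\Theta^2SXN\iota\,LW^{3/2}+(\varepsilon^2+\Theta\xi^2)\,T\sqrt W .$$

In particular, taking $W=\lceil\min\{\sqrt{T/L},(\varepsilon+\xi)^{-2}\}\rceil$ gives

$$\mathrm{Reg}_T\lesssim\Theta^2S^2X^4N^4\iota\,\big(L^{1/4}T^{3/4}+(\varepsilon+\xi)T\big).$$

For the model of Lemma 1(b), choose $\zeta=(B_\epsilon/T)^{1/5}$. Up to polynomial factors, the bound becomes

$$T^{3/4}+B_\epsilon^{1/5}T^{4/5}+\varepsilon T.$$

Neither the variation of the factors nor that of the rewards appears.

### 7.1 Interpretation and tightness

Say that a sequence has *dwell time* $m$ if it is constant on consecutive blocks of $m$ episodes. For $m\ge2$, Proposition 1(a) gives $\Theta=4$ and $\varepsilon=0$.

**Theorem 2 (Lower bounds).** For each integer $j\ge2$ there is $c_j>0$ such that the following hold for every learner. In (a) and (b), $H=2^{j+1}+j$, $S=A+1$, and the rewards are fixed and known.

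(a) Let $\varepsilon\in(0,1]$ and $A^j\ge2T$. Some sequence of affine dimension at most one, satisfying Assumption 2 with parameters $\Theta=4$ and $\varepsilon$, forces
$$\mathrm{Reg}_T\ge c_j\varepsilon T.$$

(b) Let $T=LmB$ with integers $m\ge2$ and $B\ge1$, and let $A^j\ge4\sqrt B$. Some sequence of dwell time $m$, with affine dimension at most two on each of $L$ segments, forces
$$\mathrm{Reg}_T\ge c_jL^{1/4}(T/m)^{3/4}.$$

(c) Let $S=3$, $H=j+2$, $p\in(0,1]$ and $T=mB$ with $B\le(A/m)^j/2$. Some sequence of dwell time $m$ and affine dimension at most $jA$, with $\|\ell_t-\ell_1\|_*\le2p$ for all $t$, forces
$$\mathrm{Reg}_T\ge pT/(4mH).$$

**The exponent is $3/4$.** Suppose a learner guarantees $F(H)(SA)^aT^\alpha$ on sequences of affine dimension two and dwell time two, for some function $F$. Apply (b) with $L=1$ and $A=\lceil(4\sqrt T)^{1/j}\rceil$. Letting $T\to\infty$ gives $\alpha+a/j\ge3/4$. Since $j$ is arbitrary, $\alpha\ge3/4$.

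**White drift is an obstruction.** The same argument applied to (a) rules out every polynomial bound that is sublinear in $T$, already at rank one. The hard factors there are independent across episodes. By Proposition 1(c), any nonzero coefficient in a scalar autoregression removes this obstruction.

**Low rank is needed.** Take $p=1$, $m=2$ and $A=4$ in (c). Then $K=4j$, and the regret is at least $T/(8H)$ for even $T\le2^{K/4}$. So the coefficient cannot be polynomial in both $K$ and $H$. With small $p$, part (c) also accounts for the term $\xi T$.

## 8 Discussion

For drift of fixed rank, the total amount of movement does not decide whether polynomial no-regret learning is possible. What must be controlled is the white-noise level. When it vanishes, the optimal exponent is $3/4$.

The exponent has a simple source. A modelling error of size $p$ can cost $pT$, while changing the observable autocovariances by only $p^2T$. That change is hidden by sampling noise of size $\sqrt T$ until $p\approx T^{-1/4}$.

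Two questions remain open. One is the exact exponent at rank one when $\varepsilon=0$. The other is the exact dependence on dwell times that grow with $T$.

# APPENDICES: Detailed Proofs

## A The drift model

### A.1 Proof of Lemma 1

(a) In affine coordinates $u\in\mathbb R^K$, the vector $\ell_P$ is a polynomial of degree at most $H-1$. It lies in the span of its $\binom{H-1+K}{K}$ coefficient vectors.

(b) Cut $[T]$ greedily into segments whose internal shocks have total size at most $\zeta$. Every segment except the last, together with the shock that follows it, uses more than $\zeta$ of the budget. Hence $L\le1+B_\epsilon/\zeta$.

On a segment starting at $t_0$, the arrays $P_t-\sum_{t_0\le i<t}\epsilon_i$ lie in an affine space of dimension at most $K$. Each row $p$ of such an array is within $\zeta$ in $\ell_1$ of the corresponding row of $P_t$. Apply to every row the affine map

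$$p\mapsto\frac{p+\big((1-\sum_sp_s)/S+2\zeta\big)\mathbf 1}{1+2S\zeta}.$$

The result is a probability vector within $(2+4S)\zeta\le6S\zeta$ of the row of $P_t$. An affine map does not increase dimension, so (1) and part (a) finish the proof. □

### A.2 Proof of Proposition 1

Write $\psi_t=\Psi\ell_t$, so that $\|\psi_t\|\le1$.

(a) For $t$ in the interior of $I$,

$$\|\psi_t\|^2=\langle\psi_{t-1},\psi_t\rangle+\langle\psi_t,\psi_{t+1}\rangle-\langle\psi_{t-1},\psi_{t+1}\rangle+\langle\psi_t-\psi_{t-1},\psi_t-\psi_{t+1}\rangle .$$

The last term is at most $\varepsilon^2$. Sum over the interior. The two end energies and the two end products contribute at most $4$, so $M_I-2C_{I,1}+C_{I,2}\le4+\varepsilon^2|I|$.

(b) Fix a real even Schwartz function $\chi$ whose Fourier transform is one on $[-1,1]$ and zero outside $[-2,2]$. Set $\omega_0=\min\{1,1/\|\chi'\|_{L^1}\}$ and $k_i=\omega_0\chi(\omega_0i)$. Poisson summation gives $\sum_ik_ie^{\mathrm i\theta i}=1$ for $|\theta|\le\omega_0$.

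Each coordinate of $\ell_t$ is a product of fewer than $H$ entries of $P_t$, so its spectrum lies in $[-\omega_0,\omega_0]$. Therefore

$$\psi_{t+1}-\psi_t=\sum_ih_i\psi_{t+i},\qquad h_i=k_{i-1}-k_i .$$

Here $\sum_i|h_i|\le\omega_0\|\chi'\|_{L^1}\le1$, and $C_0=\sum_i|ih_i|$ is finite. By Cauchy–Schwarz,

$$\sum_{t\in I}\|\psi_{t+1}-\psi_t\|^2\le\sum_i|h_i|\,(M_I+|i|)\le M_I+C_0.$$

The left side is at least $2M_I-2C_{I,1}-2$. Thus $M_I-2C_{I,1}\le C_0+2$.

(c) The operator $\mathsf Kf(u)=\mathbb Ef(\Gamma u+\zeta)$ acts on the polynomials of degree less than $H$, a space of dimension $N_0=\binom{H-1+K}K$. It is block triangular by degree. Its eigenvalues $\lambda_i$ are products of fewer than $H$ eigenvalues of $\Gamma$, so $|\lambda_i|\ge\varrho^H$.

Define the real vector $c$ by $\prod_i(1-z/\lambda_i)=1-\sum_{i=1}^{N_0}c_iz^i$. Then $1+\|c\|_1\le(2\varrho^{-H})^{N_0}$. By Cayley–Hamilton, $\sum_ic_i\mathsf K^i$ is the identity. Hence

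$$\mathbb E\Big[\sum_ic_i\psi_{t+i}\,\Big|\,\mathcal G_t\Big]=\psi_t.$$

Every $t\in I$ with $t+N_0\in I$ therefore contributes zero to the expectation in Assumption 2. At most $N_0$ other indices remain, and each contributes at most $1+\|c\|_1$. Take $\Theta=\lceil N_0(2\varrho^{-H})^{N_0}\rceil$. □

## B The residual certificate: proofs of Lemmas 2 and 3

For a function $f$ on histories, define

$$|f|_\pi=\sum_\tau\pi(\tau)|f(\tau)|,\qquad\|f\|_\rho^2=\sum_{\pi\in\Pi}\rho(\pi)|f|_\pi^2 .$$

Every history agrees with some fixed action sequence, so $\|\cdot\|_\rho$ is a norm.

**Step 1: bounded coordinates.** Any subspace has a basis $(v_k)$ with $\|v_k\|_\rho=1$ whose coordinate functionals satisfy $|a_k(f)|\le\|f\|_\rho$. This is Auerbach's lemma. To prove it, maximize the absolute determinant over unit vectors and apply Cramer's rule.

The map $f\mapsto(\pi(\tau)f(\tau))_{\pi,\tau}$ is an isometry into $L^2(\rho;\ell_1)$, whose dual is $L^2(\rho;\ell_\infty)$. By Hahn–Banach there are functions $\alpha_k$ such that, on the subspace,

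$$a_k(f)=\sum_\pi\rho(\pi)\sum_\tau\pi(\tau)\alpha_k(\pi,\tau)f(\tau),\qquad\sum_\pi\rho(\pi)\max_\tau\alpha_k(\pi,\tau)^2\le1. \tag{3}$$

These conditions are semialgebraic, so all choices can be made measurably in $\rho$.

Let $\mathbf 1_x$ indicate the histories with endpoint $x$. Apply the construction to $\mathcal U_x=\operatorname{span}\{\ell_{P^i}\mathbf 1_x:i\le n\}$, and call the results $v_{x,k}$ and $\alpha_{x,k}$. Put

$$G(\pi)=\sum_{x,k}\max_\tau|\alpha_{x,k}(\pi,\tau)|.$$

There are at most $Xn$ terms, so $\|G\|_{L^2(\rho)}\le Xn$.

**Step 2: the statistics.** Let $\mathbf e$ indicate the histories of length one. Define two extension operators, whose outputs vanish at length one, by

$$(\mathsf T_Pf)(\tau,s,a)=f(\tau)P(s\mid x(\tau)),\qquad(\mathsf T_{s'}f)(\tau,s,a)=f(\tau)\mathbf 1\{s=s'\}.$$

A policy selects exactly one action after $(\tau,s)$, so neither operator increases $|\cdot|_\pi$. Also $\mathsf T_P^H=0$ and $\ell_P=\mathbf e+\mathsf T_P\ell_P$.

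Suppose the episode uses the policy $\pi'$ and produces the prefixes $\tau_h$, with endpoints $x_h$. Set

$$\widehat\ell_h=\sum_k\alpha_{x_h,k}(\pi',\tau_h)\,v_{x_h,k},\qquad\widehat\ell=\sum_h\widehat\ell_h,$$

$$\widehat R=\mathbf e+\sum_{h<H}\mathsf T_{s_{h+1}}\widehat\ell_h-\widehat\ell,\qquad\widehat V(\pi)=\frac1H\sum_hy_h\sum_\tau\pi(\tau)\widehat\ell_h(\tau).$$

Since $\sum_h\|\widehat\ell_h\|_\rho\le G(\pi')$, both $\|\widehat\ell\|_\rho$ and $\|\widehat R\|_\rho$ are at most $1+2G(\pi')$.

**Step 3: a Euclidean norm.** The vectors $\mathbf e$, $\widehat\ell$ and $\widehat R$ lie in

$$\mathcal Z=\sum_x\mathcal U_x+\sum_{x,s'}\mathsf T_{s'}\mathcal U_x,$$

whose dimension $J$ is at most $2SXn$. Take an Auerbach basis $(z_k)$ of $\mathcal Z$, with coordinates $a_k$, and define

$$\|f\|^2=\frac{\sum_ka_k(f)^2}{9X^2n^2J},\qquad\kappa(\pi)=9X^2n^2J\sum_k|z_k|_\pi^2 .$$

The bound on the coordinates and Cauchy–Schwarz give, for $f\in\mathcal Z$,

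$$\|f\|\le\frac{\|f\|_\rho}{3Xn},\qquad|f|_\pi\le\sqrt{\kappa(\pi)}\,\|f\|. \tag{4}$$

Taking $f=\mathbf e$ shows that $\kappa\ge1$. Moreover $\sum_\pi\rho(\pi)\kappa(\pi)=9X^2n^2J^2\le\Lambda_n$, which is property 3.

Put $F=(1+2G)/(3Xn)$. Then

$$\|\widehat\ell\|,\ \|\widehat R\|\le F(\pi'),\qquad\sum_\pi\rho(\pi)F(\pi)^2\le1. \tag{5}$$

These bounds hold whichever kernel generated the episode.

**Step 4: the mean residual.** View $\widehat R$ as a function of the policy and the trajectory, and define

$$\Psi f=\sum_{\pi'}\rho(\pi')\sum_{|\tau|=H}\pi'(\tau)f(\tau)\widehat R(\pi',\tau).$$

Then $\mathbb E\widehat R=\Psi\ell_P$. By (5), $\Psi$ is a contraction and $\mathbb E\|\widehat R\|^2\le1$.

Let $\bar\ell=\mathbb E\widehat\ell$. The function $\widehat\ell_h$ is supported on the endpoint $x_h$ and is determined before $s_{h+1}\sim P(\cdot\mid x_h)$ is drawn. Hence

$$\Psi\ell_P=\mathbf e+\mathsf T_P\bar\ell-\bar\ell. \tag{6}$$

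If $P=P^i$, then $\ell_P\mathbf 1_x\in\mathcal U_x$ for every $x$, and (3) gives $\bar\ell=\ell_P$. So (6) vanishes, which completes property 1.

**Step 5: the value estimates.** By (6), $\ell_P-\bar\ell=\Psi\ell_P+\mathsf T_P(\ell_P-\bar\ell)$. Iterating gives

$$\ell_P-\bar\ell=\sum_{k<H}\mathsf T_P^k\,\Psi\ell_P,\qquad\text{so}\qquad|\ell_P-\bar\ell|_\pi\le H|\Psi\ell_P|_\pi .$$

Since $\mathbb E\widehat V(\pi)=\frac1H\sum_\tau\pi(\tau)\bar\ell(\tau)r(x(\tau))$, the bias is at most $|\Psi\ell_P|_\pi$. Also $|\widehat V(\pi)|\le|\widehat\ell|_\pi$, because the $\widehat\ell_h$ have disjoint supports. Property 2 now follows from (4) and (5). □

**Proof of Lemma 3.** Given the MDP sequence, the vectors $\widehat R_t$ are independent, with means $\Psi\ell_t$. This gives the expectation, and Cauchy–Schwarz gives $|C_{I,i}|\le M_I\le W$.

Each product in $\widehat C_{I,i}$ has second moment at most one and shares an episode with at most two other products. The variance is therefore at most $3W$. The squared mean is at most $WM_I$. □

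## C Full regret proof

If $\Lambda_N>W$, the first term of Theorem 1 is at least a constant multiple of $T$, and there is nothing to prove. Assume $\Lambda_N\le W$, so that $N\le T$.

### C.1 The weight update

**Lemma C.1.** Run (2) for at most $T$ rounds with arbitrary real gains. Let $(i_b)$ have at most $L$ constant stretches, and suppose $\log(T/p_1(i_b))\le\lambda$ for all $b$. Then

$$\sum_b\big(z_b-\tfrac\eta2z_b^2\big)(i_b)\le\sum_b\big\langle p_b,\ z_b+\tfrac\eta2z_b^2\big\rangle+\frac{L\lambda}\eta .$$

*Proof.* For all real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. For $y\ge0$ this follows from $y-y^2/2\le\log(1+y)$, and for $y\le0$ from $e^y\le1+y+y^2/2$. So the logarithm of the normalizer in round $b$ is at most $\eta\langle p_b,z_b+\frac\eta2z_b^2\rangle$.

Follow the logarithm of the comparator's weight. It starts at $\log p_1(i_1)\ge\log T-\lambda$. In a round with a switch, the sharing step loses at most $\lambda$. In any other round it loses at most $-\log(1-1/T)$, and these losses total at most $1\le\log T$. The final weight is at most one. Rearranging proves the claim. □

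### C.2 The comparators

Fix a segment $\sigma$ with family $\mathcal F$. Choose kernels in $\mathcal F$ whose likelihoods have maximal absolute determinant in their span, and pad the list to length $N$. By Cramer's rule, every $\ell_P$ with $P\in\mathcal F$ is a combination of these likelihoods with coefficients in $[-1,1]$.

Round these kernels to the grid. By (1), each likelihood moves by at most $T^{-2}$. We obtain a non-random candidate $\phi^*=(P^1,\dots,P^N)\in\Phi$ and coefficients $a_{t,i}\in[-1,1]$ such that

$$\Big\|\ell_t-\sum_ia_{t,i}\ell_{P^i}\Big\|_*\le\xi+1/T\qquad(t\in\sigma). \tag{7}$$

For a given MDP sequence, round $|\sigma|^{-1}\sum_{t\in\sigma}a_{t,i}r_t$ to a grid vector $\theta_i$. For every policy, its average value on $\sigma$ is within $\xi+2/T$ of $\sum_iV(\pi;P^i,\theta_i)$. So replacing the best policy of each segment by $\pi^*=\pi_{\phi^*,\theta}$ loses at most $2\xi T+4$ in total.

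Let $\pi_b^*$, $\phi_b^*$ and $c_b^*$ be the policy, candidate and filter of the segment in which window $b$ begins. At most $L$ windows meet more than one segment, and there are at most $2T/W$ windows in all. Counting grid points shows that Lemma C.1 applies to all three distributions with a common $\lambda\lesssim SXN\iota$.

### C.3 Proof of Lemma 4

Write $I=I_b$ and $\kappa=\kappa(\pi)$. Suppose first that $\beta\kappa\le1$. By Lemma 2, the total bias of the value estimates is at most

$$\sum_{t\in I}\sqrt\kappa\,\|\Psi\ell_t\|\le\frac{|I|\beta\kappa}2+\frac{M_b(\phi)}{2\beta}.$$

Minkowski's inequality gives $\mathbb E_bg^2\le(|I|\sqrt\kappa+|I|)^2\le4|I|^2\kappa$. Hence $\frac\eta2\mathbb E_bg^2\le|I|\beta\kappa/2$. Adding the bonus $|I|\beta\kappa$ gives both inequalities.

If $\beta\kappa>1$, then $g=|I|$ and $\frac\eta2g^2\le\beta|I|/8$. Both inequalities follow from $0\le V_t\le1$. □

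### C.4 Proof of Theorem 1

Define

$$U_b(\phi)=M_b(\phi)+\Lambda(\phi),\qquad U=\mathbb E\sum_b\langle q_b,U_b\rangle,\qquad U^*=\mathbb E\sum_bU_b(\phi_b^*).$$

**Step 1: the policies.** By Jensen's inequality, both bounds of Lemma 4 survive averaging over $\phi\sim q_b$. Condition on the MDP sequence and apply Lemma C.1 to $(\rho_b)$ with comparator $(\pi_b^*)$. Use property 3 of Lemma 2, the identity $\beta W=1/\beta=\sqrt W$, and $\Lambda(\phi)\ge1$. Adding the losses from Section C.2 and from the windows that meet more than one segment gives

$$\mathrm{Reg}_T\le\sqrt W\,(4WL\lambda+3U)+LW+2\xi T+4. \tag{8}$$

It remains to bound $U$.

**Step 2: energy and autocovariance.** Given the environment's past, the learner's past is independent of the environment's future. So Assumption 2 applies to the contractions and weights fixed at the start of a window. On a window meeting more than one segment, Lemma 3 bounds the same expression by $2\Theta W$. Therefore

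$$U\le\mathbb E\sum_b\big(\langle c_b^*,\overline C_b\rangle+\langle q_b,\Lambda\rangle\big)+\frac{2\Theta T}W+\varepsilon^2T+2\Theta LW. \tag{9}$$

**Step 3: the filters.** For $\|c\|_1\le\Theta$, Lemma 3 and Minkowski's inequality give

$$\mathbb E_b\langle c,\widehat C_b(\phi)\rangle^2\le\Theta^2W\big(3+M_b(\phi)\big).$$

Recall that $1\le\Lambda(\phi)\le W$. The second moment of the gain of candidate $\phi$ is thus at most $8\Theta^2WU_b(\phi)$. By Jensen's inequality, that of any filter gain is at most $8\Theta^2W\langle q_b,U_b\rangle$. Note that $\frac\gamma2\cdot8\Theta^2W=\frac14$.

Each $c_b^*$ is a convex combination of the vectors $\pm\Theta e_i$. Average Lemma C.1 over these vertices, segment by segment, to get

$$\mathbb E\sum_b\langle c_b^*,\overline C_b\rangle\le\mathbb E\sum_b\langle c_b,\overline C_b\rangle+\frac U2+\frac{L\lambda}\gamma. \tag{10}$$

**Step 4: the candidates.** By Lemma 3, the conditional expected loss of $\phi_b^*$ is at most $\Theta U_b(\phi_b^*)$. Lemma C.1 applied to $(q_b)$ gives

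$$\mathbb E\sum_b\big(\langle c_b,\overline C_b\rangle+\langle q_b,\Lambda\rangle\big)\le\big(\Theta+\tfrac14\big)U^*+\frac U4+\frac{L\lambda}\gamma. \tag{11}$$

By (7) and property 1 of Lemma 2,

$$U^*\le\frac{2\Lambda_NT}W+T(\xi+1/T)^2+LW.$$

**Step 5: collecting terms.** Combine (9), (10) and (11), and move $3U/4$ to the left. This yields

$$U\lesssim\frac{\Theta\Lambda_NT}W+(\varepsilon^2+\Theta\xi^2)T+\Theta^2WL\lambda .$$

Substitute into (8) and use $2\xi T\le T/\sqrt W+\xi^2T\sqrt W$. This proves the first bound of the theorem. The second follows by substituting the stated $W$ when $\varepsilon+\xi\le1$, and is trivial otherwise. □

## D Lower bounds: proof of Theorem 2

We draw the environment at random and condition on the learner's internal randomness, so the learner is deterministic. A lower bound on the average regret then holds for some fixed sequence.

### D.1 A lock driven by one factor

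Set $d_1=2^j-1$ and $d_k=2^{j-k+1}$ for $2\le k\le j$. Put $D=1+\sum_kd_k=2d_1$. Then

$$\sum_{i>1}d_i=d_1-1,\qquad\sum_{i>k}d_i=d_k-2\quad(k\ge2). \tag{12}$$

Let $\mu$ be uniform on $D$ distinct points of $[-1,1]$.

**Lemma D.1.** There are affine maps $f_0$, $f_{k,i}$, $f^*_{k,i}$ from $[-1,1]$ to $(0,1]$, for $k\le j$ and $i\le d_k$, and a number $\delta>0$, with the following property. For each $k$, choose either the list $(f_{k,i})_i$ or the starred list. Concatenate the chosen lists and append $f_0$, obtaining $F_1,\dots,F_D$. Then for every $e\le D$,

$$\int F_1\cdots F_e\,d\mu=3^{-e}+\delta\cdot\mathbf 1\{e=D\text{ and all }j\text{ lists are starred}\}.$$

*Proof.* Let $p_k(u)$ be the Chebyshev polynomial of degree $d_k-1$ evaluated at $3-u$. It is at least one on $[-2,2]$, and it alternates between $+1$ and $-1$ at $d_k$ points of $[2,4]$.

Let $\mu_k$ be the probability measure proportional to $p_1\cdots p_{k-1}\mu$. Let $o_k$ be its monic orthogonal polynomial of degree $d_k$. The zeros of $o_k$ lie in $[-1,1]$, so $|6^{-d_k}o_k|<1$ on $[-2,4]$. Hence

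$$p_k^*=p_k+6^{-d_k}o_k$$

is positive on $[-2,2]$ and has at least $d_k-1$ real zeros. Its degree is $d_k$, so all its zeros are real.

Both $p_k$ and $p_k^*$ are therefore products of $d_k$ affine functions that are positive on $[-2,2]$, with one constant factor in the case of $p_k$. On $[-1,1]$, the maximum of each factor is at most three times its minimum.

Rescale the factors in order, so that the product of the first $i$ has $\mu_k$-mean $3^{-i}$. Each rescaled factor has a weighted mean of $1/3$, so its values lie in $(0,1]$. These are $f_{k,i}$ and $f^*_{k,i}$. Since $\int o_k\,d\mu_k=0$, the two full products are $\lambda_kp_k$ and $\lambda_kp_k^*$ with the same $\lambda_k>0$. Finally, let $f_0=\lambda_0(2+u)$ have $\mu_{j+1}$-mean $1/3$.

Consider $F_1\cdots F_e$, and expand every $p_k^*$ whose list ends before position $e$. The term containing none of the expanded $o_k$ integrates to $3^{-e}$.

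In any other term, let $o_k$ be the first orthogonal polynomial selected. Its integral is a multiple of $\int o_kQ\,d\mu_k$, where $Q$ is the product of all later factors. By (12), $\deg Q<d_k$ unless $k=1$, $e=D$ and $o_i$ is selected for every $i$. So all terms but that one vanish.

The remaining term occurs only when all lists are starred. It is a positive multiple of

$$\int o_1\cdot o_2\cdots o_j\,(2+u)\,d\mu=\int o_1^2\,d\mu>0,$$

because $o_2\cdots o_j(2+u)$ is monic of degree $d_1$. □

**The MDP.** Fix a secret $a^*\in[A]^j$ and a factor value $u$.

- The first step is a gate, passed with probability $p$.
- Then come $j$ stages. In stage $k$, the action at a common hub selects one of $A$ corridors. Each corridor has $d_k$ random steps and leads to the next common state.
- These steps succeed with probabilities $f^*_{k,i}(u)$ in corridor $a_k^*$, and $f_{k,i}(u)$ in the other corridors.
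- A last step succeeds with probability $f_0(u)$ and leads to the only reward, which equals one.

Any failure leads to an absorbing state. Actions matter only at hubs. This uses $A+1$ states per step and $H=D+j+2=2^{j+1}+j$ steps, and the kernel is affine in $u$.

The *code* of a policy is its sequence of hub actions when every step succeeds. An episode's observations are determined by the policy and the number of successes.

In the *null* model no corridor is starred. By Lemma D.1, an episode with a fresh $u\sim\mu$ has the null law unless its code is $a^*$. The code $a^*$ raises the probability of the reward by $p\delta$.

### D.2 Proof of part (a)

Take $p=\varepsilon/2$, a uniform secret, and independent $u_t\sim\mu$. The kernels differ only beyond the gate, so $\Delta_t\le2p$ and Proposition 1(a) applies.

Couple the run with a null run until the code $a^*$ is first used. The null run is independent of $a^*$ and uses at most $T$ codes. With probability at least $1-T/A^j\ge1/2$, the secret is never used. Since $u_t$ is independent of $\pi_t$, the regret is at least $p\delta T/(2H)$. □

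### D.3 Proof of part (b)

It suffices to treat $L=1$, because we can concatenate $L$ independent copies.

**Step 1: the environment.** Draw a uniform secret. Each of the $B$ blocks independently takes one of two types, with equal probability.

- A *signal* block uses the MDP above with one fresh $u\sim\mu$.
- A *mask* block uses the same graph. Its gate probability is $1/m$, and all other random steps succeed with probability $1/3$.

The kernels lie on a line and at one further point, so the affine dimension is at most two.

Choose $\vartheta>0$, depending only on $j$, with $\vartheta\le\delta/4$ and $\vartheta^2(D+1)3^D\le1/32$. Set

$$p=\frac{\vartheta B^{-1/4}}m,\qquad z=m^2p^2(D+1)3^D\le\frac1{32\sqrt B}.$$

The null model has the same mask blocks and no starred corridors.

**Step 2: information in one block.** Fix the history before the block. An outcome lists the number of successes in each of its $m$ episodes. Consider the outcomes in which the gate is passed exactly $k$ times.

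There are at most $(m(D+1))^k$ of them. Because of the mask and the bound $(1-1/m)^m\ge1/4$, each has probability at least $\frac18(m3^D)^{-k}$ under every secret. Its probabilities under a secret and under the null differ by at most $p^k$.

For $k=0$ the difference is zero. For $k=1$, Lemma D.1 shows that it is zero unless $a^*$ is the code used in the episode that passed the gate.

Bound the Kullback–Leibler divergence by the $\chi^2$ divergence, and average over $a^*$. The divergence of the null block law from the secret block law is then at most

$$8\Big(zA^{-j}+\sum_{k\ge2}z^k\Big)\le8\big(zA^{-j}+2z^2\big).$$

In the chain rule, histories are weighted by the null law, which does not depend on $a^*$. The average divergence over the whole run is therefore at most

$$8B\big(zA^{-j}+2z^2\big)\le\frac1{16}+\frac1{64}<\frac18 .$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. So any code computed from past observations equals $a^*$ with probability at most $A^{-j}+1/4\le1/2$.

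**Step 3: regret.** All policies have the same value in a mask block. For each episode of a signal block, consider the code the learner would use if no earlier episode of that block had passed the gate. This code is determined before the block, so it is independent of the block's type and of $u$.

The probability that both this episode and an earlier one in the block pass the gate is at most $mp^2$. The learner thus collects the reward with probability at most $p(3^{-D}+\delta/2)+mp^2$. The code $a^*$ collects it with probability $p(3^{-D}+\delta)$.

Since $mp\le\delta/4$, the difference is at least $p\delta/4$. Half of the blocks are signal blocks in expectation, so

$$\mathrm{Reg}_T\ge\frac{p\delta T}{8H}=\frac{\vartheta\delta}{8H}\,B^{3/4}.\qquad\square$$

### D.4 Proof of part (c)

Draw a uniform secret $a^*\in[A]^j$. In each block, draw independent uniform bits $b_{h,a}$ for $h\le j$ and $a\le A$.

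A gate leads to state $0$ with probability $p$, and otherwise to an absorbing state with no reward. At the $h$-th of the next $j$ steps, action $a$ moves the state from $s\in\{0,1\}$ to $s\oplus b_{h,a}$. The final reward is one exactly when the state equals $y=\bigoplus_hb_{h,a_h^*}$.

The kernel is affine in the $jA$ bits, and the kernels differ only beyond the gate. In every episode, the action sequence $a^*$ has the largest possible value $p/H$.

In the null model, let $y$ be an independent uniform bit in each block. Call a secret *exposed* if some block reads all $j$ bits $b_{h,a_h^*}$. A transcript that does not expose $a^*$ has the same probability under $a^*$ and under the null. This is because, in each block, the bits read and $y$ are jointly uniform in both models.

A block reads at most $m$ bits at each step. So any transcript exposes at most a fraction $B(m/A)^j\le1/2$ of the secrets.

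Under the null, the first episode of a block passes the gate and earns nothing with probability $p/2$. Averaged over secrets, that event therefore has probability at least $p/4$. Each block contributes at least $p/(4H)$ to the regret, and no episode contributes a negative amount. □

## E Limitations

1. **Setting.** The results concern episodic problems, environments that do not react to the learner, and the best policy in each segment. They do not bound the single-trajectory dynamic regret of [8].
2. **Computation.** ACE enumerates exponentially many candidates and policies. The guarantee is statistical, and its polynomial factors have not been optimized.
3. **Tuning.** ACE needs an upper bound on $\Theta$, and the best window length depends on $L$ and $\varepsilon+\xi$. In the autoregressive case, our bound on $\Theta$ is independent of $S$, $A$ and $T$, but grows rapidly with $H$ and $K$.
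4. **Scope of optimality.** The exponent $3/4$ is optimal among bounds polynomial in $S$ and $A$, and the constants $c_j$ are very small. The hard instances have low affine dimension but need not have the outer-product form $v_kw_k^\top$.
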